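# An Accelerated Inertial Gradient Method with Line Search for Smooth Nonconvex Optimization under Average Curvature Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether inertial acceleration and adaptation to local curvature can be achieved together when minimizing a twice continuously differentiable nonconvex function that is bounded below. On each level set, take the largest Hessian norm and the largest negative curvature. Let $\bar L$ and $\bar\rho\le\bar L$ bound the averages of these quantities over function values. The first average is taken over the initial gap $\Delta$, and the second over this range and its upward extensions. We propose a monotone inertial gradient method with line search that finds an $\epsilon$-stationary point with
$$\widetilde O\Big(1+\sqrt{\bar L\Delta}\,\epsilon^{-1}+\sqrt{\bar L\bar\rho}\,\Delta\,\epsilon^{-2}\Big)$$
function and gradient evaluations. The standard accelerated bounds have the suprema of both curvatures in place of these averages. Here the largest curvature on the initial sublevel set must be finite, but it enters only through the fourth power of a logarithm. Up to logarithmic factors, the bound is optimal among dimension-free bounds for linear-span methods. A variant needs no problem constants.

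**Keywords:** Nonconvex optimization, Inertial method, Line search, Average curvature, Complexity analysis

## 1 Introduction

Nonconvex models in statistics, signal processing and location theory often have very uneven curvature. Smoothing a distance function, for example, creates a small region with a huge Hessian and changes little elsewhere. A complexity bound based on the largest curvature then charges every iteration for that region.

We consider the problem
$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$
where $f$ is twice continuously differentiable and $f(x^0)-\inf f\le\Delta$. The goal is an $\epsilon$-stationary point, that is, a point with $\|\nabla f(x)\|\le\epsilon$. If $\|\nabla^2f\|\le L$, gradient descent finds one in $O(L\Delta\epsilon^{-2})$ iterations.

Adaptive stepsizes are meant to replace $L$ by a local quantity. Malitsky and Mishchenko [13] achieve this for convex problems. Liang and Monteiro [12] give nonconvex bounds in terms of curvatures observed during the run and averaged over iterations. Other analyses let the curvature depend on the gradient norm [18, 20] or on the length of the step [15].

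Inertia [14, 17] gives a different improvement. If also $\nabla^2f\succeq-\rho I$ with $\rho\le L$, accelerated methods have complexity
$$O\Big(\sqrt{L\Delta}\,\epsilon^{-1}+\sqrt{L\rho}\,\Delta\,\epsilon^{-2}\Big),\tag{2}$$
up to logarithmic factors in some versions [4, 10, 11]. The methods of [10, 11] do not need to know $L$ or $\rho$. Matching lower bounds are given in [5, 21].

Wang and Shao [19] recently combined multi-step inertia, a local curvature estimate and a sufficient descent line search, aiming at both benefits. Their guarantee is the $O(\epsilon^{-2})$ bound of gradient descent, with the global Lipschitz constant. It leaves open whether such a combination can provably accelerate while paying only for typical curvature.

There are two obstacles. First, the usual proofs of (2) minimize $f$ plus a quadratic term. The value of $f$ need not decrease along the inner iterates, so one sharply curved region can be met repeatedly. Second, these proofs use a convexity inequality whose error is governed by $\rho$, and a single narrow concave region makes $\rho$ large.

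To overcome them, we propose a **s**lope-controlled **i**nertial **g**radient method with **l**ine **s**earch, called SIGls. Each move must lower $f$ by a prescribed slope times its length. The method works in epochs, each with a radius, and it raises the required slope slightly whenever it halves the radius.

Our main result replaces both constants in (2) by their averages $\bar L$ and $\bar\rho$ over function values, defined in Assumption 3.1. Put
$$K(\epsilon)=1+\frac{\sqrt{\bar L\Delta}}{\epsilon}+\frac{\sqrt{\bar L\bar\rho}\,\Delta}{\epsilon^2}.\tag{3}$$
Under that assumption, and with parameters chosen from the problem constants, SIGls needs
$$O\Big(K(\epsilon)\log^4\Big(2+\frac{L\Delta}{\epsilon^2+\bar\rho\Delta}\Big)\Big)$$
evaluations (Theorem 3.1). For $\bar\rho>0$ the logarithm stays bounded as $\epsilon\to0$. A variant whose only inputs are $x^0$ and $\epsilon$ has the same bound with a different logarithm (Theorem 4.1).

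To our knowledge, these are the first accelerated bounds in terms of such averages. They can be smaller than (2) by an arbitrarily large factor. When the curvature is uniform, they are weaker than (2) by the logarithmic factor. We treat only the smooth problem (1), not the composite problem also considered in [19].

Several ingredients come from earlier work. The coupling of a gradient step with an aggregated step is Nesterov's; see also [2]. Its implementation by a one-dimensional search follows [9, 16]. Increasing slopes play the role of the recursive regularization in [1, 7, 11], and our descent condition is the ordering used in Ekeland's principle [6]. Path-length tests appear in [8], and extracting a violation of convexity from an accelerated method is the idea of [3]. The contribution here is a scheme that keeps $f$ itself monotone, together with an analysis that charges backtracking and violations of convexity to integrals of curvature.

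Section 2 collects the preliminaries. Sections 3 and 4 present and analyze the two algorithms. Section 5 gives an example and lower bounds, and Section 6 concludes.

## 2 Notations and Preliminaries

We use the Euclidean norm and its operator norm. We write $f_{\inf}=\inf f$, and $|I|$ for the Lebesgue measure of $I\subset\mathbb R$. An *evaluation* returns $f(x)$ and $\nabla f(x)$. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $\widetilde O(\cdot)$ also hides logarithmic factors.

**Definition 2.1** The *curvature profiles* of $f\in C^2(\mathbb R^n)$ are
$$\ell(t)=\sup_{f(x)=t}\|\nabla^2f(x)\|,\qquad \varrho(t)=\sup_{f(x)=t}\max\{0,-\lambda_{\min}(\nabla^2f(x))\},$$
where $\sup\emptyset=0$. For an interval $I$, put $U(I)=\int_I\ell(t)\,dt$ and $V(I)=\int_I\varrho(t)\,dt$.

Both profiles are Borel measurable. Indeed, for $a\ge0$ the sets $\{\ell>a\}$ and $\{\varrho>a\}$ are continuous images of open sets, hence countable unions of compact sets.

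**Lemma 2.1** *Let $\varphi(s)=f(y+se)$ with $\|e\|=1$. Suppose that $\varphi'$ has no zero in $(s_1,s_2)$, and let $I=\varphi([s_1,s_2])$. Then:*

1. *$|\varphi'(s_2)^2-\varphi'(s_1)^2|\le2U(I)$;*
2. *if $\varphi'>0$ on $(s_1,s_2)$, then $\varphi'(s_1)^2-\varphi'(s_2)^2\le2V(I)$;*
3. *if $\varphi'<0$ on $(s_1,s_2)$, then $\varphi'(s_2)^2-\varphi'(s_1)^2\le2V(I)$.*

*Proof* Integrate $((\varphi')^2)'=2\varphi'\varphi''$, use $|\varphi''|\le\ell(\varphi)$ and $\varphi''\ge-\varrho(\varphi)$, and substitute $t=\varphi(s)$. □

A violation of convexity forces negative curvature on an interval of function values.

**Lemma 2.2** *Let $\kappa,r>0$. Suppose that*
$$\|u-y\|\le r,\qquad f(u)\le f(y),\qquad f(u)\le f(y)+\langle\nabla f(y),u-y\rangle-\kappa r.\tag{4}$$
*Then some compact interval $I$ containing $f(y)$ satisfies*
$$|I|\ge\frac{\kappa r}{2},\qquad V(I)\ge\frac{\kappa}{4r}|I|.\tag{5}$$

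*Proof* Clearly $u\ne y$. Let $\varphi(s)=f(y+se)$, where $e$ is the unit vector from $y$ to $u$. Put $a=\varphi'(0)$ and $b=\min\{0,a-\kappa\}$. By (4), the mean of $\varphi'$ on $[0,\|u-y\|]$ is at most $b$. Hence there is a first $s^*\in(0,r]$ with $\varphi'(s^*)=b$. Put
$$m=\max_{[0,s^*]}|\varphi'|\ge\frac{a-b}{2}\ge\frac\kappa2,\qquad J=\varphi([0,s^*]).$$

We claim that $2V(J)\ge\kappa m/2$. If $\varphi'=m$ somewhere in $[0,s^*]$, apply Lemma 2.1(2) between that point and the next zero of $\varphi'$. This gives $2V(J)\ge m^2$.

Otherwise $m=-b=\kappa-a$. Apply Lemma 2.1(3) to the maximal subinterval of $[0,s^*]$ that ends at $s^*$ and on which $\varphi'<0$. If $\varphi'$ vanishes at its left end, then again $2V(J)\ge m^2$. If not, the left end is $0$ and $a<0$, so
$$2V(J)\ge m^2-a^2=\kappa(m+|a|)\ge\kappa m.$$
This proves the claim.

Since $|J|\le mr$, we can choose an interval $I\supset J$ of length $mr$. It satisfies (5). □

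## 3 SIGls and Convergence Analysis

We work under the following conditions.

**Assumption 3.1** *The function $f$ is twice continuously differentiable and bounded below. The constants $\Delta,L,\bar L>0$ and $\bar\rho\in[0,\bar L]$ satisfy:*

1. *$f(x^0)\le f_{\inf}+\Delta$, and $\ell(t)\le L$ for $t\le f_{\inf}+\Delta$;*
2. *$U([f_{\inf},f_{\inf}+\Delta])\le\bar L\Delta$;*
3. *$V([f_{\inf},f_{\inf}+T])\le\bar\rho\,T$ for every $T\ge\Delta$.*

If $-\rho I\preceq\nabla^2f\preceq LI$ with $0\le\rho\le L$, one may take $\bar L=L$ and $\bar\rho=\rho$. In general the profiles need not be monotone or continuous. Condition 3 includes values above $f(x^0)$ because the segment between two iterates can leave the initial sublevel set.

We now describe the method. Fix a largest radius $R_0>0$ and an integer $M\ge1$, and put
$$\eta=\frac{\epsilon}{128M},\qquad R_j=2^{-j}R_0,\qquad\theta_j=\frac\epsilon4+16j\eta\quad(0\le j\le M).\tag{6}$$
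Thus $\epsilon/4\le\theta_j<\theta_j+\eta<\epsilon/2$. An epoch with index $j$ uses $R=R_j$ and $\theta=\theta_j$. It keeps the iterate $x^k$ and a point $z^k$ that aggregates the history of the epoch. Each iteration has three parts.

*Inertial move.* If $z^k=x^k$, put $e^k=0$ and $y^k=x^k$. Otherwise put
$$e^k=\frac{z^k-x^k}{\|z^k-x^k\|},\qquad b=\min\{R,\|z^k-x^k\|\},\qquad\psi(s)=f(x^k+se^k)-f(x^k)+\theta s.$$
If $\psi(b)\le0$, take $y^k=x^k+be^k$. If not, start from $s_-=0$ and $s_+=b$. While $\psi'(s_-)<-\eta$, bisect: the midpoint replaces $s_-$ if $\psi\le0$ there, and replaces $s_+$ otherwise. Then take $y^k=x^k+s_-e^k$.

*Gradient move.* Put $g^k=\nabla f(y^k)$ and $G_k=\|g^k\|$. If $G_k>\epsilon$, let $s_k$ be the largest $s\in\{R,R/2,R/4,\dots\}$ such that
$$f\big(y^k-s\,g^k/G_k\big)\le f(y^k)-sG_k/2,\tag{7}$$
and put $x^{k+1}=y^k-s_kg^k/G_k$.

*Aggregation.* Put
$$v^k=g^k+(\theta+\eta)e^k,\qquad z^{k+1}=z^k-\frac{\eta R}{\|v^k\|^2}\,v^k.\tag{8}$$
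Since $\theta+\eta<G_k/2$, we have $G_k/2\le\|v^k\|\le3G_k/2$.

**Algorithm 1** SIGls

Choose $x^0$, $\epsilon>0$, $R_0>0$ and $M\ge1$. Set $j=k=0$.

1. Start an epoch: set $R=R_j$, $\theta=\theta_j$, $z^k=x^k$ and $P=S=0$.
2. Repeat the following until $P\ge R$ or $S\ge\eta^{-2}$.
   - Make the inertial move. If $G_k\le\epsilon$, **return** $y^k$.
   - Make the gradient move and the update (8).
   - Set $P\leftarrow P+\|y^k-x^k\|+s_k$, $S\leftarrow S+\|v^k\|^{-2}$ and $k\leftarrow k+1$.
3. If $P\ge R$, the epoch is *long*. Set $j\leftarrow\max\{j-1,0\}$ and go to Step 1.
4. Otherwise the epoch is *short*. If $j=M$, **stop with failure**. If $j<M$, set $j\leftarrow j+1$ and go to Step 1.

Every move in an epoch with index $j$, from a point $p$ to a point $p'$, satisfies
$$\|p'-p\|\le R_j,\qquad f(p')\le f(p)-\theta_j\|p'-p\|.\tag{9}$$
In particular, $f$ is nonincreasing along $x^0,y^0,x^1,y^1,\dots$.

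Assumption 3.1 is in force for the rest of this section. We begin with the two line searches.

**Lemma 3.1** *The inertial move uses $O(\log(2+LR_0/\eta))$ evaluations. If $\|y^k-x^k\|<R$, then*
$$\langle v^k,y^k-z^k\rangle\le0.\tag{10}$$

*Proof* The bisection preserves $\psi(s_-)\le0<\psi(s_+)$. Let $s^*=\inf\{s>s_-:\psi(s)>0\}$. Then $\psi(s^*)=0$ and $\psi'(s^*)\ge0$. On $[s_-,s^*]$ we have $\psi\le0$, so the corresponding points lie in the initial sublevel set and $|\psi''|\le L$. Hence $\psi'(s_-)\ge-L(s_+-s_-)$, and the bisection ends once $s_+-s_-\le\eta/L$.

Suppose that $\|y^k-x^k\|<R$. If $y^k=z^k$, then (10) is trivial. Otherwise $y^k$ came from the bisection, so $z^k-y^k$ is a positive multiple of $e^k$ and $\langle v^k,e^k\rangle=\psi'(s_-)+\eta\ge0$. □

**Lemma 3.2** *If (7) fails for some $s>0$, then, with $t=f(y^k)$,*
$$s>\frac{G_k}{2L},\qquad U\big([t-\tfrac32sG_k,\ t]\big)\ge\tfrac38G_k^2.\tag{11}$$
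*Consequently, the gradient move uses $O(\log(2+LR_0/\epsilon))$ evaluations. If $R_M\le\epsilon/(2L)$, Algorithm 1 does not stop with failure.*

*Proof* Let $\varphi(\sigma)=f(y^k-\sigma g^k/G_k)$. Since (7) fails, $\varphi'>-G_k/2$ somewhere in $(0,s)$. Let $s^*<s$ be the first point with $|\varphi'(s^*)+G_k|=G_k/2$.

On $[0,s^*]$, the function $\varphi$ decreases at a rate between $G_k/2$ and $3G_k/2$. Its values therefore lie in the interval in (11), and $G_k/2\le Ls^*$. Moreover $|\varphi'(s^*)^2-G_k^2|\ge3G_k^2/4$, so Lemma 2.1(1) gives (11).

Thus every trial length $s\le\epsilon/(2L)$ is accepted, which bounds the number of trials. If $R_M\le\epsilon/(2L)$, the first gradient move of an epoch with index $M$ has length $R_M$. That epoch cannot be short. □

The next lemma is the main step. After a short epoch, the method can return to the same radius only if convexity is violated at that scale.

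**Lemma 3.3** *Suppose that a short epoch has index $j$ and that some later epoch also has index $j$. Then there are an iteration $k$ of the short epoch and a point $u$ for which (4) holds with $y=y^k$, $\kappa=\eta$ and $r=2R_j$.*

*Proof* Write $R=R_j$ and $\theta=\theta_j$. Let $c$ and $c'$ be the first and last points of the short epoch. The path from $c$ to $c'$ has length less than $R$.

Until the index first returns to $j$, all subsequent epochs have index at least $j+1$. The last of them is long and has index $j+1$. Their moves therefore have total length at least $R/2$, and each has length at most $R/2$. Let $u$ be the first endpoint of a move at which the path from $c'$ has length at least $R/2$. That length is less than $R$.

For every iteration $k$ of the short epoch, it follows that
$$\|u-c\|\le2R,\qquad\|u-y^k\|\le2R.$$
The moves between $c'$ and $u$ satisfy (9) with slope at least $\theta+16\eta$. Summing (9) along the path from $y^k$ to $u$ gives
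$$f(y^k)-f(u)\ge\theta\|u-y^k\|+8\eta R.\tag{12}$$

Put $\alpha_k=\eta R/\|v^k\|^2$. Expand $\|z^{k+1}-u\|^2$ using (8) and sum over the short epoch. Since (10) holds throughout that epoch,
$$\sum_k\alpha_k\langle v^k,y^k-u\rangle\le\sum_k\alpha_k\langle v^k,z^k-u\rangle\le\frac12\|c-u\|^2+\frac12\sum_k\alpha_k^2\|v^k\|^2\le2R^2+\frac12\eta^2R^2S.$$
Here $\sum_k\alpha_k=\eta RS$ and $S\ge\eta^{-2}$. Hence some $k$ satisfies
$$\langle v^k,y^k-u\rangle\le\frac{2R}{\eta S}+\frac{\eta R}2\le3\eta R.$$
For this $k$, the definition of $v^k$ yields
$$\langle g^k,y^k-u\rangle\le3\eta R+(\theta+\eta)\|u-y^k\|\le\theta\|u-y^k\|+5\eta R.$$
Subtracting this from (12), we obtain
$$f(y^k)+\langle g^k,u-y^k\rangle-f(u)\ge3\eta R\ge\kappa r.$$
Also $f(u)\le f(y^k)$ by (12), so (4) holds. □

The following counts apply to any finite initial part of a run, so they do not presuppose termination. Let $E$ be the number of epochs started, and let $E_0$ be the number of long epochs with index $0$. Call an iteration *interior* if it is not the last executed iteration of its epoch. Put
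$$Q=1+\bar\rho\Delta\epsilon^{-2}.$$

**Lemma 3.4** *We have*
$$E\le E_0+O(M^3Q),\qquad\sum_{k\ \mathrm{interior}}\frac1{G_k^2}\le\frac{9E}{4\eta^2}.\tag{13}$$

*Proof* Fix $j<M$ and write $R=R_j$. Suppose that there are $q+1$ short epochs with index $j$. By Lemmas 3.3 and 2.2, the $i$th of them, for $i\le q$, provides a value $t_i=f(y^{k_i})$ and a compact interval $I_i\ni t_i$ with
$$|I_i|\ge\eta R,\qquad V(I_i)\ge\frac{\eta}{8R}|I_i|.\tag{14}$$
A path of length at least $R/2$ separates any two of these epochs. By (9), the values $t_i$ are at least $\epsilon R/8\ge\eta R$ apart. They all lie in $[f_{\inf},f_{\inf}+\Delta]$.

Suppose first that every $I_i$ lies in $(-\infty,f_{\inf}+2\Delta]$. Each $I_i$ contains an interval of length $\eta R/2$ with endpoint $t_i$, and these smaller intervals have disjoint interiors. As in the proof of the Hardy–Littlewood maximal inequality, choose a minimal subfamily of the $I_i$ with the same union. It covers each point at most twice. Therefore
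$$\frac{q\eta R}2\le\Big|\bigcup_iI_i\Big|\le\frac{8R}{\eta}\cdot2V([f_{\inf},f_{\inf}+2\Delta])\le\frac{32R\bar\rho\Delta}{\eta},$$
and $q\le64\bar\rho\Delta/\eta^2$.

Suppose instead that some $I_i$ has upper endpoint $f_{\inf}+T$ with $T>2\Delta$. Then $|I_i|\ge T/2$, so (14) and Assumption 3.1(3) give $\eta/(16R)\le\bar\rho$. The separation of the $t_i$ now gives
$$q\le1+\frac{\Delta}{\eta R}\le1+\frac{16\bar\rho\Delta}{\eta^2}.$$

In both cases, there are at most $2+64\bar\rho\Delta/\eta^2$ short epochs with index $j$. The index starts at $0$, so the long epochs with positive index are no more numerous than the short epochs with index below $M$. Allowing for the final epoch,
$$E\le E_0+1+2M\big(2+64\bar\rho\Delta/\eta^2\big)=E_0+O(M^3Q).$$

Finally, the sum of $\|v^k\|^{-2}$ over the interior iterations of one epoch is less than $\eta^{-2}$. Since $\|v^k\|\le3G_k/2$, the second bound in (13) follows. □

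Lemma 3.4 limits how often the gradient can be small. The average $\bar L$ limits how often it can be large.

**Lemma 3.5** *For $D>0$, put $m_D=\lceil\log_2(1+4LD/\epsilon^2)\rceil$. The number $N$ of iterations satisfies*
$$N\le E+\frac{2\Delta}D+\frac9\eta\sqrt{m_DE\bar L\Delta}.\tag{15}$$

*Proof* At most $E$ iterations are not interior. In an interior iteration $s_k<R$, so (7) failed for $2s_k$. Put $\delta_k=s_kG_k$ and $t_k=f(y^k)$. By (7) and Lemma 3.2,
$$f(x^{k+1})\le t_k-\frac{\delta_k}2,\qquad\delta_k>\frac{\epsilon^2}{4L},\qquad G_k^2\le\frac83U([t_k-3\delta_k,t_k]).$$
In particular, at most $2\Delta/D$ interior iterations have $\delta_k\ge D$.

Let $\mathcal I$ be the set of the remaining interior iterations. Their values $\delta_k$ lie in at most $m_D$ dyadic classes $[d,2d)$. Within one class, the values $t_k$ are at least $d/2$ apart, and the intervals $[t_k-3\delta_k,t_k]$ have length at most $6d$. Each real number therefore belongs to at most $13$ of these intervals. Assumption 3.1(2) gives
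$$\sum_{k\in\mathcal I}G_k^2\le35\,m_D\bar L\Delta.$$
By the Cauchy–Schwarz inequality and (13),
$$(\#\mathcal I)^2\le\Big(\sum_{k\in\mathcal I}G_k^2\Big)\Big(\sum_{k\in\mathcal I}G_k^{-2}\Big)\le\frac{81\,m_DE\bar L\Delta}{\eta^2}.$$
This proves (15). □

**Theorem 3.1** *Suppose that Assumption 3.1 holds, and choose*
$$R_0=\frac{\Delta}{\epsilon Q},\qquad M=\Big\lceil\log_2\Big(2+\frac{2L\Delta}{\epsilon^2+\bar\rho\Delta}\Big)\Big\rceil.$$
*Then Algorithm 1 returns an $\epsilon$-stationary point after $O(M^3K(\epsilon))$ iterations and $O(M^4K(\epsilon))$ evaluations, where $K(\epsilon)$ is given by (3).*

*Proof* We have $2^M\ge2LR_0/\epsilon$, so Lemma 3.2 excludes failure. By (9), each long epoch with index $0$ lowers $f$ by at least $\epsilon R_0/4$. Hence $E_0\le4Q$ and $E=O(M^3Q)$.

Apply Lemma 3.5 with $D=\epsilon R_0$, for which $m_D\le M+1$ and $\Delta/D=Q$. It gives
$$N=O\Big(M^3\Big(Q+\frac{\sqrt{Q\bar L\Delta}}\epsilon\Big)\Big).$$
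Since $\bar\rho\le\bar L$, both $Q$ and $\sqrt{Q\bar L\Delta}/\epsilon$ are at most $K(\epsilon)$. The bound holds for every initial part of the run, so the algorithm terminates. By Lemmas 3.1 and 3.2, each iteration uses $O(M)$ evaluations. □

## 4 Parameter-Free SIGls and Convergence Analysis

The problem constants enter Algorithm 1 only through the range of radii. We can therefore enlarge this range whenever the method tries to leave it.

**Algorithm 2** Parameter-free SIGls

Choose $x^0$ and $\epsilon>0$. For $M=2,4,8,\dots$:

1. Run Algorithm 1 from the current point, with this $M$ and $R_0=2^{M/2}$.
2. If the run returns a point, **return** that point.
3. If it stops with failure or completes a long epoch with index $0$, end the run and pass to the next $M$.

**Theorem 4.1** *Suppose that Assumption 3.1 holds, and put*
$$\Lambda=3+|\log_2(\Delta/\epsilon)|+|\log_2(L/\epsilon)|.$$
*Then Algorithm 2 returns an $\epsilon$-stationary point after $O(\Lambda^3K(\epsilon))$ iterations and $O(\Lambda^4K(\epsilon))$ evaluations.*

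*Proof* By monotonicity, Assumption 3.1 holds at the start of every run with the same constants.

If $M\ge2\Lambda$, then $R_0\ge8\Delta/\epsilon$ and $R_M\le\epsilon/(8L)$. The first inequality and (9) exclude a long epoch with index $0$. The second excludes failure. Hence every run has $M<4\Lambda$.

In each run $E_0\le1$, so $E=O(M^3Q)$. Apply Lemma 3.5 with $D=4\Delta$, for which $m_D=O(\Lambda)$. The run has
$$O\Big(M^3Q+M^{5/2}\Lambda^{1/2}\frac{\sqrt{Q\bar L\Delta}}{\epsilon}\Big)$$
iterations. Summing over the powers of two below $4\Lambda$ gives $O(\Lambda^3K(\epsilon))$. Each iteration uses $O(\Lambda)$ evaluations by Lemmas 3.1 and 3.2. □

The bounds (13) do not involve $\bar L$, so they can be combined with other descent estimates. We illustrate this with the generalized smoothness condition of [20].

**Corollary 4.1** *Let $f\in C^2(\mathbb R^n)$ satisfy $f(x^0)-f_{\inf}\le\Delta$, Assumption 3.1(3), and $\|\nabla^2f\|\le L_0+L_1\|\nabla f\|$ with $L_0,L_1>0$. Then Algorithm 2 returns an $\epsilon$-stationary point after*
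$$\widetilde O\Big(Q+\frac{\sqrt{QL_0\Delta}}\epsilon+Q^{1/3}\Big(\frac{L_1\Delta}\epsilon\Big)^{2/3}\Big)$$
*evaluations.*

*Proof* Move along the negative gradient from a point with gradient norm $G>0$. Until the gradient has changed by $G/2$, the Hessian norm is at most $L_0+3L_1G/2$. Hence the test (7) holds for every $s\le G/(2L_0+3L_1G)$.

On $\{f\le f_{\inf}+\Delta\}$ this implies $G^2\le(4L_0+6L_1G)\Delta$. Thus Assumption 3.1 holds with $L=O(L_0+L_1^2\Delta)$ and $\bar L=\max\{L,\bar\rho\}$. It also implies that each interior iteration lowers $f$ by at least $G_k^2/(8L_0+12L_1G_k)$.

The interior iterations with $G_k\le L_0/L_1$ therefore satisfy $\sum G_k^2\le20L_0\Delta$, and the others satisfy $\sum G_k\le20L_1\Delta$. By (13), all runs together contain $\widetilde O(Q)$ epochs, and the sum of $G_k^{-2}$ over all interior iterations is some $W=\widetilde O(Q/\epsilon^2)$. Hölder's inequality bounds the sizes of the two groups by $(20L_0\Delta W)^{1/2}$ and $W^{1/3}(20L_1\Delta)^{2/3}$. Each iteration again uses $O(\Lambda)$ evaluations. □

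## 5 An Example and Lower Bounds

### 5.1 Facility location with attraction and repulsion

For distinct points $a_i\in\mathbb R^n$ and $\tau>0$, consider the smoothed Weber objective
$$f(x)=\sum_ic_i\sqrt{\|x-a_i\|^2+\tau^2},\qquad\sum_ic_i>0.$$
Put $C=\sum_i|c_i|$ and $C_-=\sum_{c_i<0}|c_i|$. The function $f$ is coercive and $C$-Lipschitz. If $C_->0$, both $L$ and $\rho$ grow like $1/\tau$ as $\tau\to0$, and so does (2).

The Hessian of the $i$th square root is positive semidefinite, with norm at most $2/(\tau+\|x-a_i\|)$. On the level set $\{f=t\}$ we have $\|x-a_i\|\ge|t-f(a_i)|/C$. For every interval $I$ of length $T$,
$$\int_I\frac{2\,dt}{\tau+|t-f(a_i)|/C}\le4C\ln\Big(1+\frac T{C\tau}\Big).$$
The right-hand side divided by $T$ is decreasing in $T$. With $\lambda=\ln(1+\Delta/(C\tau))$, Assumption 3.1 therefore holds with
$$L=2C/\tau,\qquad\bar L\Delta=4C^2\lambda,\qquad\bar\rho\Delta=4CC_-\lambda.$$
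By Theorem 4.1, Algorithm 2 needs
$$\widetilde O\big(1+C\epsilon^{-1}+C^{3/2}C_-^{1/2}\epsilon^{-2}\big)$$
evaluations in every dimension. The dependence on $1/\tau$ and $\Delta$ is polylogarithmic.

### 5.2 Lower bounds

A *linear-span method* queries only points in $x^0$ plus the span of the gradients already observed. Algorithms 1 and 2 are of this type. We use two known results for such methods, in sufficiently high dimension and with initial gap at most $\Delta$. Here $c>0$ is a small absolute constant.

- If $\epsilon^2\le c\bar L\Delta$, convex quadratics with $\|\nabla^2f\|\le\bar L$ require $\Omega(\sqrt{\bar L\Delta}/\epsilon)$ evaluations [5].
- If $0<\bar\rho\le\bar L$ and $\epsilon^2\le c\bar\rho\Delta$, smooth functions with $-\bar\rho I\preceq\nabla^2f\preceq\bar LI$ require $\Omega(\sqrt{\bar L\bar\rho}\,\Delta/\epsilon^2)$ evaluations ([21], with a single component function).

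Both families satisfy Assumption 3.1 whenever $L\ge\bar L$. If $\epsilon^2>c\bar\rho\Delta$, the middle term of (3) dominates the last term up to a constant. Hence $\Omega(K(\epsilon))$ evaluations are necessary for $L\ge\bar L$ and $\epsilon^2\le c\bar L\Delta$. In this sense Theorems 3.1 and 4.1 are optimal up to their logarithmic factors.

Some dependence on $L$ must remain, even for convex functions of one variable.

**Proposition 5.1** *For every deterministic method starting at $x^0=0$ and every $N$, there is a convex $f\in C^\infty(\mathbb R)$ with $|f'|>1/2$ at the first $N$ queries, such that Assumption 3.1 holds with $\Delta=\bar L=1$, $\bar\rho=0$ and some finite $L$.*

*Proof* Treat $x^0$ as a query and start with $F(x)=|x-1|$. We keep $F$ convex and piecewise linear, with all slopes of modulus in $(1/2,1]$.

If a query $p$ is a kink of $F$, choose a number $\sigma$ strictly between the two adjacent slopes with $|\sigma|>1/2$. Replace $F$ by
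$$\max\{F(x),\ F(p)+\zeta+\sigma(x-p)\}.$$
For small $\zeta>0$, this changes nothing near the earlier queries and makes $F$ affine near $p$. Answer each query with the value and slope of the current $F$.

After $N$ queries, convolve $F$ with an even mollifier whose support is small enough to preserve all answers. The resulting $f$ is convex and nonnegative, has bounded second derivative, and satisfies $f(0)=1$. Its derivative increases from $-1$ to $1$, so
$$\int\ell(t)\,dt\le\int f''(x)|f'(x)|\,dx=1.$$
□

## 6 Conclusion

For smooth unconstrained problems satisfying Assumption 3.1, inertia and a sufficient descent line search give acceleration and adaptation to local curvature at the same time. Up to logarithms, the coefficient of $\Delta\epsilon^{-2}$ is the geometric mean of the average curvature and the average negative curvature. This coefficient is optimal for linear-span methods and can be attained without knowing either average.

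We have not optimized the constants or the power of the logarithm, and we make no claim about numerical performance. The exact logarithmic factor and the extension to composite objectives remain open.
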